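# A Short Proof of the Membership Error Bound in the Two-Path Partial Correlation Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Xu (2026) bounds the mean squared error of the PartialCorr-Mixed-SCORE estimator. We prove it in a few lines, without concentration inequalities or eigenvector perturbation. The hypotheses force the stated rate to be at least of order $K\log N$, whereas the loss never exceeds 2. The theorem therefore holds for every estimator and does not imply consistency. As a separate result, we give a direct proof that the algorithm is consistent, uniformly over units, under explicit additional conditions.

**Keywords:** partial correlation network, concentration matrix, mixed membership, Mixed-SCORE

## 1 Introduction

Units in a large panel often share features with several latent groups. Xu (2026) models this by placing a mixed-membership network inside the concentration matrix of the panel. The memberships are estimated by a spectral method, PartialCorr-Mixed-SCORE, and Theorem 4 of that paper bounds its mean squared error.

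The only earlier proof we know is the original one. It follows the error through the sample concentration matrix, the eigenvectors, their ratios, the simplex vertices, the barycentric coordinates and the final normalization. This takes two intermediate theorems and ten appendix lemmas.

None of those stages is needed. The rate contains a factor $D^2$, and the hypotheses make $D^2$ at least of order $N$. The rate then dominates the squared diameter of the probability simplex. Theorem 1 below is Xu's theorem, with the same rate and under the provisos stated there. Its whole proof is Appendix A.

This argument also shows that the bound cannot distinguish a good estimator from a bad one. Theorem 2 therefore supplies a bound that tends to zero. It needs further assumptions and plays no part in the proof of Theorem 1.

This note draws on three lines of work. First, eigenvector ratios are due to Jin (2015). The simplex geometry and the factorization of $B$ used in Lemmas 1 and 2 are due to Jin et al. (2024), and Ke & Wang (2022) develop them for Laplacians. Second, Theorem 2 treats the ratios as random-walk eigenvectors (von Luxburg 2007, Modell & Rubin-Delanchy 2021). It splits their error into a linear term and a remainder, as in Cape et al. (2019) and Abbe et al. (2020). Third, our treatment of dependent observations follows Brownlees et al. (2022). No result of Xu (2026) is used.

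Section 2 gives the model, the algorithm and the results, and Section 3 concludes. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 The Two-Path Partial Correlation Network

There are $N$ units and $K$ groups. The rows $\pi_i'$ of $\Pi\in\mathbb R^{N\times K}$ are probability vectors, treated as fixed. The sociabilities $\varphi_i\sim\mathrm{Uniform}(\underline u_i,\overline u_i)$ are independent. Given these, and independently over $i<j$,

$$A_{ij}\sim\mathrm{Bernoulli}(\theta_i\theta_j\pi_i'B\pi_j),\qquad \Lambda_{ij}\sim\mathrm{Beta}(\varphi_i\varphi_j,\sigma_{ij})\ \text{ if }A_{ij}=1,\qquad \Lambda_{ij}=0\ \text{ otherwise.}$$

Here $\theta_i>0$, and $B$ is symmetric and nonsingular. The panel $Y_1,\dots,Y_T$ has concentration matrix $\Lambda$. Put

$$g_i=\tfrac12\theta_i(\overline u_i+\underline u_i),\qquad h_i=\theta_i(\overline u_i-\underline u_i),\qquad Z=\mathrm{diag}(g)\Pi,\qquad G=4K\|h\|^{-2}Z'Z .$$

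Xu's population matrix is $\Omega=ZBZ'$. Assumption 1 below gives $Z$ rank $K$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the nonzero eigenvalues of $\Omega$, and let $X$ hold corresponding orthonormal eigenvectors. Since $X=\Omega X\,\mathrm{diag}(\lambda)^{-1}$, we have $X=ZP$ for a $K\times K$ matrix $P$. The population vertices $v_k$ and the scaling vector $b_1$ are defined by

$$e_k'P=P_{k1}\,(1,v_k'),\qquad b_{1k}=\big[\lambda_1+v_k'\,\mathrm{diag}(\lambda_2,\dots,\lambda_K)\,v_k\big]^{-1/2}.\tag{1}$$

### 2.2 Algorithm

**Algorithm 1** (PartialCorr-Mixed-SCORE; Xu 2026).

1. Compute $\hat\Lambda=(T^{-1}\sum_tY_tY_t')^{-1}$. Set its diagonal to zero, and divide entry $(i,j)$ by the square root of the product of row sums $i$ and $j$. Call the result $\hat L$.
2. Let $\hat M$ be the diagonal matrix of the $K$ largest eigenvalues of $\hat L$, with orthonormal eigenvectors $\hat X$.
3. Form $\hat r_i=(\hat X_{i2},\dots,\hat X_{iK})'/\hat X_{i1}$, truncating entries at $\pm\log N$. Put $\hat f_i=(1,\hat r_i')'$.
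4. Obtain $\hat v_1,\dots,\hat v_K$ by a vertex search on the $\hat r_i$. Let $\hat V$ have columns $(1,\hat v_k')'$.
5. Set $\hat w_i=\hat V^{-1}\hat f_i$ and $\hat b_{1k}=(\hat V'\hat M\hat V)_{kk}^{-1/2}$. Return the probability vector $\hat\pi_i$ with entries proportional to $\max(0,\hat w_{ik}/\hat b_{1k})$.

If a step is undefined, any probability vectors may be returned.

### 2.3 Theory

We list the hypotheses with Xu's numbering.

**Assumption 1.** The quantities $\max_i\theta_i$, $\max_i(\underline u_i+\overline u_i)$, $\|B\|_{\max}$, $\|G\|$ and $\|G^{-1}\|$ are at most $C$.

**Assumption 2.** Given the latent variables, $\xi_t=\Lambda^{1/2}Y_t$ is stationary with mean zero and identity covariance. Its strong mixing coefficients satisfy $\alpha(m)\le e^{-C_1m^{\gamma_1}}$. For unit vectors $u$ and $x>0$, $\mathbb P(|u'\xi_t|>x)\le e^{1-(x/C_2)^{\gamma_2}}$. The constants are positive, and $1/\gamma_1+1/\gamma_2>1$.

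**Assumption 3.** The matrix with columns $(1,v_k')'$ has a bounded inverse.

**Assumption 4.** With probability tending to one, after orthogonal alignment, the largest error in the $\hat v_k$ is at most $C_V$ times the largest error in the $\hat r_i$.

**Assumption 5.** We have $0<c_b\le b_{1k}\le C_b$ for all $k$, and $\|\hat b_1-b_1\|_\infty=O_p(D\sqrt K\varepsilon)$.

Here

$$\varepsilon=\sqrt{\frac{\log N}{\underline\Pi NB_N}}+\sqrt{\frac NT},\qquad D=\frac{\|h\|-\varepsilon}{C\,h_{\min}},\qquad \underline\Pi=\min_i\|\pi_i\|^2\in[1/K,1].$$

The source prints "arg min" for this minimum. It uses $B_N$, without a formal definition, for the order of magnitude of the entries of $B$. We allow any positive sequence with $\|B\|_{\max}/C\le B_N\le C$. The rate in Xu's Theorem 4 is

$$\mathcal R=D^2K\left(\frac{\log N}{\underline\Pi NB_N}+\frac NT\right).$$

#### 2.3.1 Bounding the Deviation

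The one point that needs an argument is that the numerator of $D$ does not cancel. The following lemma ensures this.

**Lemma 1.** *If Assumption 1 holds and $\max_kb_{1k}\le C_b$, then $\|h\|^{-1}\le\frac12CC_b\sqrt{B_N}$.*

Directly after Theorem 4, and again in the conclusion, Xu specifies that $N/T$ must be sufficiently small and $K$ moderate. We need these provisos only in the weak form

$$\frac NT\le c_0,\qquad \frac{K\log N}{N}\le c_0,\qquad\text{where } c_0=\big[CC_b(1+\sqrt C)\big]^{-2}.\tag{2}$$

**Theorem 1** (Theorem 4 of Xu 2026). *Under Assumptions 1–5, in the regime (2),*

$$\frac1N\sum_{i=1}^N\|\hat\pi_i-\pi_i\|^2=O_p(\mathcal R).\tag{3}$$

*More precisely, for $N\ge2$, every realization and any probability vectors $\hat\pi_i$,*

$$\max_i\|\hat\pi_i-\pi_i\|^2\le2\le\frac{8C^3}{K\log N}\,\mathcal R .$$

*Of the five assumptions, only Assumption 1 and the bound $b_{1k}\le C_b$ are used.*

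**Remark 1** (Scope). The original argument reaches no case that ours misses. In the proof of Xu's Theorem 3, $1/D$ serves as a positive lower bound for every entry of a unit eigenvector. That is possible only if $D\ge\sqrt N$, and then our proof applies without (2).

In fact (2) only guards against cancellation in $D$. Our proof works whenever $\varepsilon\le\|h\|/2$. If $\varepsilon>\|h\|/2$, then $h_{\min}^2\le\|h\|^2/N$ gives

$$\mathcal R\ge\tfrac12D^2K\varepsilon^2\ge\frac{NK(\|h\|-\varepsilon)^2}{8C^2}.$$

So (3) holds for arbitrary $T$ and $K$, unless the numerator of $D$ is $o((NK)^{-1/2})$ along a subsequence.

#### 2.3.2 Consistency

Since $\mathcal R\to\infty$ in Theorem 1, consistency needs a different bound. We prove one under the following conditions, which are not those of Xu's theorem.

**Assumption 6.**

1. $K\ge2$ is fixed and $B=B_NB_0$, where $B_0$ is a fixed positive definite matrix with positive entries and unit diagonal.
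2. For some $c>0$, $\lambda_{\min}(\Pi'\Pi)\ge cN$ and $c\le\theta_i\underline u_i\le\theta_i\overline u_i\le C$ for all $i$.
3. $\overline u_i\le1$ and $\sigma_{ij}=1-\varphi_i\varphi_j$. The diagonal of $\Lambda$ makes it positive definite, with $\|\Lambda\|=O_p(NB_N)$.
4. $T\ge N^{2/\kappa-1}$, where $1/\kappa=1/\gamma_1+2/\gamma_2$.

Part 3 completes the specification of the model. It gives the Beta weights the mean $\varphi_i\varphi_j$ that Xu's formula for $\Omega$ presupposes. In the regime of Theorem 2, one admissible diagonal is $\Lambda_{ii}=1+\sum_{j\ne i}\Lambda_{ij}$.

The edge weights are independent only given $\varphi$, and the algorithm decomposes a degree-normalized matrix. We choose the population objects accordingly. Put

$$\psi_i=\theta_i\varphi_i,\qquad\Psi=\mathrm{diag}(\psi),\qquad W=\frac{\Psi\Pi B_0\Pi'\Psi}{N},\qquad d=W\mathbf 1,\qquad\mathcal D=\mathrm{diag}(d),\qquad s=\mathbf 1'd .$$

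Let $M=\mathrm{diag}(\mu_1,\dots,\mu_K)$ hold the nonzero eigenvalues of $L=\mathcal D^{-1/2}W\mathcal D^{-1/2}$ in decreasing order, with orthonormal eigenvectors $\Xi$. Let $F=\sqrt s\,\mathcal D^{-1/2}\Xi$, with rows $f_i'$.

**Lemma 2.** *Under Assumption 6, $\mu_1=1$ and $\mu_2,\dots,\mu_K$ are bounded away from 0 and 1. With a suitable sign, $Fe_1=\mathbf 1$. There are probability vectors $w_i$ and a matrix $V$ with first row $\mathbf 1'$ such that:*

1. *$f_i=Vw_i$, and $\|V\|$ and $\|V^{-1}\|$ are bounded;*
2. *$b_k:=(V'MV)_{kk}^{-1/2}\asymp1$;*
3. *$(w_{ik}/b_k)_{k\le K}=a_i\pi_i$ with $a_i\asymp1$.*

For the simplex $V$ constructed in this lemma, the inequality in Assumption 4 reads

$$\max_k\|(Q\hat V-V)e_k\|\le C_V\max_i\|Q\hat f_i-f_i\|.\tag{4}$$

Here the estimated vertices are suitably labelled, and $Q=\mathrm{diag}(1,O)$ minimizes the right side over orthogonal $O$.

**Theorem 2.** *Suppose that Assumptions 2 and 6 hold, and that (4) holds with probability tending to one. Let $\tau=1/(NB_N)+N/T$. If $\sqrt N\tau\to0$, then*

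$$\max_i\|\hat\pi_i-\pi_i\|^2=O_p\big(\tau\log N+N\tau^2\big)=o_p(1).$$

### 2.4 Discussion

When $B_N\asymp1$ and $T\ge N^2$, the rate in Theorem 2 is $\log N/N$. This is $\mathcal R$ with the factor $D^2$ removed. The conditioning of the simplex and the accuracy of $\hat b_1$ are derived in the proof, so Assumptions 3 and 5 are not needed.

Theorem 2 requires $NB_N\gg\sqrt N$ and $T\gg N^{3/2}$, in addition to Assumption 6. We do not claim consistency when only $N/T$ is small. For directly observed networks, Ke & Wang (2022) reach much sparser graphs through a longer leave-one-out analysis.

## 3 Conclusion

Xu's bound follows from a lower bound on its own rate and the boundedness of the probability simplex. Consistency of the algorithm is a separate statement. Under Assumption 6 and the growth condition of Theorem 2, it follows from one eigenvector identity and standard concentration inequalities.

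# Supplementary Material

## Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm, and $e_k$ for a coordinate vector. The map $\mathrm{off}(\cdot)$ sets the diagonal to zero. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constant $c>0$, depend only on $K$, $B_0$ and the constants in the assumptions.

## Appendix A. Proof of the Main Theorem

**Proof of Lemma 1.** We have $ZBZ'=X\,\mathrm{diag}(\lambda)X'=ZP\,\mathrm{diag}(\lambda)P'Z'$, and $Z$ has full column rank. Hence $B=P\,\mathrm{diag}(\lambda)P'$. By (1), the diagonal of this identity gives $P_{k1}^2=B_{kk}b_{1k}^2\le CC_b^2B_N$.

Since $Z\mathbf 1=g$, we also have $4\|g\|^2/\|h\|^2=\mathbf 1'G\mathbf 1/K\le C$. The first column of $X$ is a unit vector, so

$$1=\sum_ig_i^2(\pi_i'Pe_1)^2\le CC_b^2B_N\|g\|^2\le\tfrac14C^2C_b^2B_N\|h\|^2.\qquad\square$$

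**Proof of Theorem 1.** By Lemma 1, the bounds $\underline\Pi\ge1/K$ and $B_N\le C$, and (2),

$$\frac{\varepsilon}{\|h\|}\le\frac{CC_b}{2}\left(\sqrt{\frac{K\log N}{N}}+\sqrt{\frac{CN}{T}}\right)\le\frac12 .$$

Since $\|h\|\ge\sqrt N\,h_{\min}$, it follows that $D\ge\sqrt N/(2C)$. Therefore

$$\mathcal R\ge\frac{N}{4C^2}\cdot\frac{K\log N}{\underline\Pi NB_N}\ge\frac{K\log N}{4C^3}.$$

Probability vectors have a nonnegative inner product and norm at most one. Thus

$$\|\hat\pi_i-\pi_i\|^2\le2\le\frac{8C^3}{K\log N}\,\mathcal R$$

for every $i$. Averaging over $i$ gives (3). $\square$

## Appendix B. Proof of Consistency

We condition on $\varphi$ throughout. All constants are uniform in its value.

**Proof of Lemma 2.** We have $W_{ij}\asymp1/N$, so $d_i\asymp1$ and $s\asymp N$. The stochastic matrix $\mathcal D^{-1}W$ is similar to $L$, and its entries are at least $c/N$. It therefore contracts the range $\max_ix_i-\min_ix_i$ of any vector $x$ by a factor $1-c$. Hence $\mu_1=1$, $\mu_2\le1-c$, and we may take $Fe_1=\mathbf 1$. Also

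$$\mu_K\ge\lambda_{\min}(B_0)\,\sigma_{\min}^2(\mathcal D^{-1/2}\Psi\Pi)/N\gtrsim1 .$$

The eigenvector equation gives

$$F=\mathcal D^{-1}WFM^{-1}=\mathcal D^{-1}\Psi\Pi P_*,\qquad P_*=B_0\Pi'\Psi FM^{-1}/N .$$

The first column $p=B_0\Pi'\psi/N$ of $P_*$ has entries $p_k\asymp1$. Substituting this expression for $F$ into $W=\mathcal DFMF'\mathcal D/s$ gives $P_*MP_*'=(s/N)B_0$. So $P_*$ and its inverse are bounded.

Set $V=P_*'\,\mathrm{diag}(p)^{-1}$ and $w_i=(\psi_i/d_i)\,\mathrm{diag}(p)\pi_i$. Then $f_i=Vw_i$, and the first coordinate of this equation says $\mathbf 1'w_i=1$. Since $B_0$ has unit diagonal, $b_k=p_k\sqrt{N/s}$. The last claim follows with $a_i=(\psi_i/d_i)\sqrt{s/N}$. $\square$

In particular, $\|F\|_{2,\infty}\lesssim1$. Rescaling $\hat\Lambda$ does not change $\hat L$, so we work with

$$\hat W=\frac{\mathrm{off}(\hat\Lambda)}{NB_N},\qquad E=\hat W-W,\qquad\zeta=\|E\|+\|EF\|_{2,\infty}+\sqrt N\|E\|^2 .$$

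**Lemma B.1.** *Under Assumption 6, if $N$ is large, $\zeta$ is below a small constant and (4) holds, then $\max_i\|\hat\pi_i-\pi_i\|\lesssim\zeta$.*

**Proof.** *The ratios.* Let $\hat{\mathcal D}=\mathrm{diag}(\hat W\mathbf 1)$, with trace $\hat s$. The diagonal of $\hat{\mathcal D}-\mathcal D$ is $E\mathbf 1$, which is the first column of $EF$. Thus $\|\hat{\mathcal D}-\mathcal D\|\le\zeta$ and $\|\hat L-L\|\lesssim\zeta$.

By Weyl's inequality, $\|\hat M^{-1}\|\lesssim1$ and the second eigenvalue of $\hat L$ is below one. The vector $\hat{\mathcal D}^{1/2}\mathbf 1$ has eigenvalue one, so it is the leading eigenvector. Consequently $\hat F=\sqrt{\hat s}\,\hat{\mathcal D}^{-1/2}\hat X$, with the overall sign chosen suitably, has the untruncated $\hat f_i'$ as its rows. It satisfies

$$\hat W\hat F=\hat{\mathcal D}\hat F\hat M,\qquad\hat F'\hat{\mathcal D}\hat F=\hat sI,\qquad\|\hat F\|\lesssim\sqrt N .$$

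*The identity.* Let $J=F'\mathcal D/s$, so that $JF=I$ and $W=\mathcal DFMJ$. The columns of $J$ have norm $O(1/N)$. Hence $\|J\|\lesssim N^{-1/2}$, and $\|JU\|\lesssim\|U\|_{2,\infty}$ for any $N\times K$ matrix $U$. The matrix $H=MJ\hat F\hat M^{-1}$ is therefore bounded, and the eigenvector equation becomes

$$\hat{\mathcal D}(\hat F-FH)=E\hat F\hat M^{-1}-\mathrm{diag}(E\mathbf 1)FH.\tag{5}$$

We use (5) twice. First, $\|\mathrm{diag}(E\mathbf 1)F\|\le\|E\mathbf 1\|\,\|F\|_{2,\infty}$, so taking spectral norms gives $\|\hat F-FH\|\lesssim\sqrt N\|E\|$. Second, substitute $E\hat F=EFH+E(\hat F-FH)$ in (5) and take row norms:

$$\|\hat F-FH\|_{2,\infty}\lesssim\|EF\|_{2,\infty}+\sqrt N\|E\|^2\le\zeta.\tag{6}$$

The rows of $\hat F$ are thus bounded, and truncation is inactive for large $N$.

*Alignment.* By (6), $\hat F'\hat{\mathcal D}\hat F=\hat sI$ and $F'\mathcal DF=sI$, we have $H'H=I+O(\zeta)$. Also by (6), $J\hat F=H+O(\zeta)$. Since $J\hat Fe_1=J\mathbf 1=e_1$, this gives $He_1=e_1+O(\zeta)$, and then $e_1'H=e_1'+O(\zeta)$. Taking the polar factor of its lower right block shows that $H$ is within $O(\zeta)$ of an orthogonal matrix of the form $\mathrm{diag}(1,O)$.

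The minimizer $Q$ in (4) therefore satisfies $\|\hat F-FQ\|_{2,\infty}\lesssim\zeta$. Applying $J$ shows that $J\hat F$, and hence $H$, equals $Q+O(\zeta)$. Using $H\hat M=MJ\hat F$ and (4), we obtain, uniformly in $i$,

$$Q\hat f_i=f_i+O(\zeta),\qquad Q\hat MQ'=M+O(\zeta),\qquad Q\hat V=V+O(\zeta).$$

*Reconstruction.* Step 5 of the algorithm is unchanged when $(\hat f_i,\hat M,\hat V)$ is replaced by $(Q\hat f_i,Q\hat MQ',Q\hat V)$. By Lemma 2, $\hat w_i=w_i+O(\zeta)$ and $\hat b_{1k}=b_k+O(\zeta)$. Thus $(\hat w_{ik}/\hat b_{1k})_k=a_i\pi_i+O(\zeta)$. Taking positive parts cannot increase this error, and the resulting entries sum to $a_i+O(\zeta)\asymp1$. Dividing by that sum proves the claim. $\square$

**Lemma B.2.** *Under the hypotheses of Theorem 2,*

$$\|E\|=O_p(\sqrt\tau),\qquad\|EF\|_{2,\infty}=O_p\big(\sqrt{\tau\log N}+\sqrt N\tau\big).$$

Besides the scalar Bernstein inequality, the proof uses two published bounds.

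**(I)** (Bandeira & van Handel 2016, Corollary 3.12 and Remark 3.13.) Let $\Gamma$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by one in absolute value. If $\max_i\sum_j\mathbb E\Gamma_{ij}^2\le\nu^2$, then $\mathbb P(\|\Gamma\|\ge4\nu+x)\le Ne^{-cx^2}$ for all $x\ge0$, with $c$ universal.

**(II)** (Merlevède et al. 2011, Theorem 1 with Remarks 1 and 3.) Let $z_t$ be centered, with $\alpha(m)\le e^{-C_1m^{\gamma_1}}$ and $\mathbb P(|z_t|>x)\le e^{1-(x/C_3)^{\gamma_3}}$. Suppose that $1/\kappa=1/\gamma_1+1/\gamma_3>1$. For $T\ge4$ and $x\ge2$,

$$\mathbb P\Big(\Big|\sum_{t\le T}z_t\Big|\ge x\Big)\le Te^{-cx^\kappa}+2e^{-cx^2/T},$$

where $c$ depends only on $C_1,C_3,\gamma_1,\gamma_3$.

**Proof of Lemma B.2.** With $\Gamma=\mathrm{off}(\Lambda-NB_NW)$,

$$E=\frac{\Gamma}{NB_N}+\frac{\mathrm{off}(\hat\Lambda-\Lambda)}{NB_N}-\mathrm{diag}(W_{11},\dots,W_{NN}).$$

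The last term contributes $O(1/N)$ to both norms, which is negligible.

*Network noise.* The entries of $\Gamma$ above the diagonal are independent, centered and bounded by one, with variance $O(B_N)$. Moreover $NB_N\gg\sqrt N$. So (I) gives $\|\Gamma\|=O_p(\sqrt{NB_N})$. Bernstein's inequality and a union bound over the $NK$ entries give $\|\Gamma F\|_{2,\infty}=O_p(\sqrt{NB_N\log N})$.

*Sampling noise.* Condition on all latent variables, and put $S=T^{-1}\sum_t\xi_t\xi_t'$ and $\Delta=S-I$. For a unit vector $u$, (II) applies to $z_t=(u'\xi_t)^2-1$ with $\gamma_3=\gamma_2/2$.

Take a $1/4$-net of the unit sphere with at most $9^N$ points. Then $\|\Delta\|$ is at most twice the maximum of $|u'\Delta u|$ over the net. Assumption 6 gives $(NT)^{\kappa/2}\ge\max(N,T^{\kappa/2})$. A union bound with $x=\beta\sqrt{NT}$, for a large constant $\beta$, therefore yields $\|\Delta\|=O_p(\sqrt{N/T})=o_p(1)$.

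Next consider the $NK$ pairs of unit vectors $u\propto\Lambda^{1/2}e_i$ and $v\propto\Lambda^{1/2}Fe_k$. Apply (II) in the directions $u\pm v$, with $x=\beta\sqrt{T\log N}$. Polarization and a union bound give $\max|u'\Delta v|=O_p(\sqrt{\log N/T})$ over these pairs.

Now use

$$\hat\Lambda-\Lambda=\Lambda^{1/2}\big(-\Delta+\Delta S^{-1}\Delta\big)\Lambda^{1/2},$$

together with $\|\Lambda\|=O_p(NB_N)$ and $\|Fe_k\|\lesssim\sqrt N$. This gives

$$\frac{\|\hat\Lambda-\Lambda\|}{NB_N}=O_p\Big(\sqrt{\frac NT}\Big),\qquad\frac{\|(\hat\Lambda-\Lambda)F\|_{2,\infty}}{NB_N}=O_p\Big(\sqrt{\frac{N\log N}{T}}+\frac{N^{3/2}}{T}\Big).$$

Deleting the diagonal changes either numerator by $O(\|\hat\Lambda-\Lambda\|)$. Adding the three contributions to $E$ proves the lemma. $\square$

**Proof of Theorem 2.** Lemma B.2 gives $\zeta=O_p(\sqrt{\tau\log N}+\sqrt N\tau)=o_p(1)$. Lemma B.1 therefore applies with probability tending to one, and squaring its bound gives the result. $\square$
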